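\documentclass[11pt,reqno]{amsart}
\usepackage[hmargin=1in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\rf}{\par\smallskip\noindent\hangindent 20pt }

\title[Regularity of the Minimal Probability of Ruin]{Regularity of the Minimal Probability of Ruin in a Non-Markovian Environment Independent of the Stock Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the regularity theorem of Bayraktar and Young for the minimal probability of lifetime ruin to non-Markovian models. The market coefficients, the force of mortality, and the unhedgeable part of consumption are progressively measurable processes, independent of the Brownian motion that drives the stocks. They need not be continuous or have a diffusion part. Apart from local integrability, we assume a logarithmic moment and that the market price of risk, in units of consumption, never vanishes. We prove that the minimal probability of ruin is the unique classical solution of a stochastic Hamilton-Jacobi-Bellman (HJB) equation and that the feedback strategy is optimal. Where the probability is positive, it is strictly convex and $\C^1$ in wealth at each time, and $\C^2$ at almost every time. Exceptional times can occur. They are absent when the coefficients are constant and consumption is an exponential L\'evy process. We also determine when the earlier theorem holds if this price of risk is zero; it does not always hold.

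\medskip\noindent{\bf MSC Classification:} Primary 93E20, 91G10; Secondary 60H15.

\noindent{\bf JEL Classification:} Primary G11; Secondary C61.
\end{abstract}

\maketitle

\section{Introduction and Motivation}

Our aim is to establish regularity of the minimal probability of lifetime ruin without a Markov model for consumption, mortality, or the market coefficients. The starting point is Theorem 2.1 of Bayraktar and Young (2011). There the market is Black-Scholes, the force of mortality is constant, and consumption is a geometric Brownian motion, imperfectly correlated with the stock. The theorem asserts that the minimal probability of ruin is $\C^2$ and strictly convex in wealth, that it uniquely solves its HJB equation, and that the feedback strategy is optimal. The proof uses scaling to reach an ordinary differential equation and then studies the dual game of stopping and control.

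We replace that model by an {\it environment}, that is, a filtration independent of the Brownian motion that drives the stocks. All coefficients are adapted to the environment, and consumption may still load on the stock noise. This allows jumps in the rate of spending, switches of regime, long memory, random interest rates, and random or age-dependent mortality. In general there is then no finite-dimensional state, and consumption supplies no ellipticity. We assume that the market price of risk in units of consumption never vanishes and that a logarithmic moment is finite. Theorem~\ref{thm:main} shows that the conclusions of Bayraktar and Young survive in the region where ruin is possible, with $\C^2$ regularity at almost every time.

The proof rests on the risk tolerance $R=-V_z/V_{zz}$ of the value function $V$, in which $z$ is deflated wealth. For convex $\Psi$, consider the entropy $\int V_{zz}\Psi(R)\,dz$. It is a convex functional of $V$, so averaging over new information cannot increase it, whatever the form of that information. Optimal investment dissipates it at a rate proportional to $R_z^2$. Suitable choices of $\Psi$ then bound $R$ from above and below.

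Young (2004) solves the problem explicitly for constant consumption. Bayraktar and Young (2008) state regularity for deterministic time-dependent coefficients, and Bayraktar, Hu, and Young (2011) state it for a diffusion model of volatility. Both papers refer to the argument of Bayraktar and Young (2011) for the proof. The second permits correlation between volatility and the stock noise, which we do not. For related Markovian problems, Bai and Miao (2026) obtain classical solutions of an exit-time problem with one state variable, and Liang et al.\ (2026) obtain viscosity solutions of a goal-reaching problem with diffusion factors. Stochastic HJB equations go back to Peng (1992); see Qiu (2026) for viscosity solutions. Kramkov and S\^{\i}rbu (2006) prove twice differentiability in non-Markovian markets, but they start from a smooth utility function, which the ruin problem lacks.

We borrow several tools. The equation for $R$ is Black's equation; see K\"allblad and Zariphopoulou (2017). Releasing information on a time grid and solving a deterministic equation between grid times is a device used by Cardaliaguet and Souganidis (2022). Our entropy identity is modeled on the general relative entropy of Michel, Mischler, and Perthame (2005), and we apply it level by level in the spirit of Boccardo and Gallou\"et (1989). The feedback equation is solved by the method of Yamada and Watanabe (1971).

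Section~\ref{sec:2} presents the problems and the theorems. Section~\ref{sec:3} contains the proofs, beginning with an outline in Section~\ref{sec:scheme}. Section~\ref{sec:4} summarizes the results and their scope.

\section{The Ruin Problems and Their Regularity}\label{sec:2}

We state the main theorem in Section~\ref{sec:2.1} and specialize it to L\'evy consumption in Section~\ref{sec:2.2}. In Section~\ref{sec:2.3}, we show that two of its restrictions are necessary.

\subsection{Probability of Lifetime Ruin in a Random Environment}\label{sec:2.1}

Let $\mathbb G=(\G_t)\subset\mathbb F=(\F_t)$ be filtrations that satisfy the usual conditions, and let $B$ be an $\mathbb F$-adapted Brownian motion in $\mathbb R^d$.
\begin{itemize}
\item[(A1)] $B$ is a Brownian motion for $(\F_t\vee\G_\infty)$, and every $\mathbb G$-martingale is an $\mathbb F$-martingale.
\end{itemize}
This holds if $B$ is independent of $\G_\infty$ and $\mathbb F$ is generated by $\mathbb G$ and $B$.

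There is a riskless asset with rate $r_t$, and there are $d$ stocks with drift $\mu_t$ and invertible volatility matrix $\sigma_t$. Put $\vartheta=\sigma^{-1}(\mu-r\one)$. The individual consumes at the rate
\[
c_t=\bar c_t\exp\Big(\int_0^t\beta_s\cdot dB_s-\frac12\int_0^t|\beta_s|^2ds\Big),\qquad \bar c_t>0,
\]
and she dies at time $\tau_d$.
\begin{itemize}
\item[(A2)] The processes $r,\mu,\sigma,\beta,\bar c$ are $\mathbb G$-progressively measurable, and $|r|+|\sigma|^2+|\vartheta|^2+|\beta|^2+\bar c$ is a.s.\ locally integrable in time. The time $\tau_d$ is a $\mathbb G$-stopping time with values in $(0,\infty)$, and $\one_{\{t\ge\tau_d\}}$ has a continuous compensator $\Lambda$.
\end{itemize}
The last condition holds whenever $\tau_d$ has a hazard rate, random or not.

A strategy $\pi$, the vector of amounts held in the stocks, is admissible if it is $\mathbb F$-progressively measurable and $|\sigma^\top\pi|^2$ is a.s.\ locally integrable. Wealth follows
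\[
dW_t=(r_tW_t-c_t)\,dt+\sigma_t^\top\pi_t\cdot(\vartheta_t\,dt+dB_t).
\]
For $W_t=w>0$, let $\tau_0=\inf\{s\ge t:W_s\le0\}$. The minimal probability of lifetime ruin is
\[
\psi_t(w)=\operatorname*{ess\,inf}_\pi\P(\tau_0<\tau_d\mid\F_t).
\]

We measure wealth in units of the fund that hedges consumption. Define
\[
dN_t=N_t\big(r_t\,dt+\beta_t\cdot(\vartheta_t\,dt+dB_t)\big),\quad N_0=1,\qquad \theta=\vartheta-\beta,\qquad \kappa=c/N .
\]
Then $\kappa_t=\bar c_t\exp(-\int_0^t(r+\beta\cdot\vartheta)ds)$ is $\mathbb G$-progressively measurable. With $Z=W/N$ and $\alpha=(\sigma^\top\pi-\beta W)/N$, It\^o's formula gives
\begin{equation}\label{eq:Z}
dZ_t=\alpha_t\cdot(\theta_t\,dt+dB_t)-\kappa_t\,dt,
\end{equation}
and admissibility means that $|\alpha|^2$ is locally integrable. Our last assumption is the following.
\begin{itemize}
\item[(A3)] $\theta$ never vanishes, and $\E\log^+\kappa^*<\infty$, in which $\kappa^*=\sup_{t<\tau_d}\kappa_t/|\theta_t|^2$.
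\end{itemize}
The stochastic HJB equation of the problem is
\begin{equation}\label{eq:HJB}
dV(t,z)=\Big\{\kappa_tV_z-\min_{\alpha}\Big[\alpha\cdot\theta_t\,V_z+\frac12|\alpha|^2V_{zz}\Big]\Big\}\,dt+dM_t(z).
\end{equation}
For a convex function $V(t,\cdot):(0,\infty)\to[0,1]$, we write
\[
p=-V_z,\qquad q=V_{zz},\qquad R=p/q,\qquad h=pR/2,
\]
with $q=R=h=0$ on $\{V=0\}$. Convexity gives $0\le p\le1/z$. The drift in \eqref{eq:HJB} equals $|\theta|^2h-\kappa p$. For a compact interval $I\subset(0,\infty)$, put
\[
D_I(t)=\sup_I pR^2+\int_{I\cap\{V>0\}}pR_z^2\,dz,\qquad\text{so that } h\le\tfrac12\sqrt{pD_I}\text{ on }I.
\]

\begin{defi}\label{def}
Let $V(t,z)\in[0,1]$ be $\mathbb G$-adapted, c\`adl\`ag in $t$, convex in $z>0$, and zero for $t\ge\tau_d$. We call $V$ a {\it classical solution} of \eqref{eq:HJB} if the following hold.
\begin{itemize}
\item[(a)] For $dt\otimes\P$-a.e.\ $(t,\omega)$, the function $V(t,\cdot)$ is $\C^1$ on $(0,\infty)$, and on $\{V>0\}$ it is $\C^2$ with $q>0$ and $R\in H^1_{\rm loc}$. Also, $\int_0^{\tau_d}|\theta|^2D_I\,dt<\infty$ a.s.\ for each $I$.
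\item[(b)] For each $z$, equation \eqref{eq:HJB} holds with a $\mathbb G$-local martingale $M(z)$.
\item[(c)] Almost surely, $\lim_{z\to0}\inf_{t<\tau_d}V(t,z)=1$ and $\lim_{z\to\infty}\sup_tV(t,z)=0$.
\end{itemize}
\end{defi}

The next theorem is our main result.

\begin{thm}\label{thm:main}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[(i)] Equation \eqref{eq:HJB} has a unique classical solution $V$, and $\psi_t(w)=V(t,w/N_t)$. In particular, for a.e.\ $(t,\omega)$, this version of $\psi_t$ is $\C^2$ with $\psi_t''>0$ on $\{\psi_t>0\}$.
\item[(ii)] Almost surely, for all $t$, the function $\psi_t$ is strictly decreasing and strictly convex on $\{\psi_t>0\}$. For each fixed $t$, it is a.s.\ $\C^1$ on $(0,\infty)$. Moreover, $\psi_0(w)>0$ exactly when $\P(\int_0^{\tau_d}\kappa\,dt>w\mid\G_0)>0$.
\item[(iii)] For each initial wealth $w>0$, there is an optimal strategy that satisfies
\begin{equation}\label{eq:fb}
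\sigma_t^\top\pi_t^*=\beta_tW_t^*-\theta_t\,\frac{\psi_t'(W^*_t)}{\psi_t''(W^*_t)}\qquad\text{for a.e. }t<\tau_0\wedge\tau_d .
\end{equation}
Here $W^*$ is its wealth process, and the ratio is read as $0$ when $\psi_t(W_t^*)=0$. Every optimal strategy agrees with $\pi^*$ until ruin occurs or $\psi_t(W^*_t)$ reaches $0$.
\end{itemize}
\end{thm}

\begin{proof}
The argument is outlined in items 1--5 of Section~\ref{sec:scheme} and carried out in Sections~\ref{sec:red}--\ref{sec:ver}.
\end{proof}

\subsection{Probability of Lifetime Ruin with L\'evy Consumption}\label{sec:2.2}

Let $d=1$, and let $r,\mu,\sigma,\beta$ be constant. Suppose that $c_t=cN_te^{X_t}$, in which $X$ is a L\'evy process independent of $B$. This covers every consumption process for which $(B,\log(c_\cdot/c))$ is a L\'evy process. Let $\tau_d$ be independent of $(B,X)$ and exponential with rate $\la$, and use the natural filtrations. Denote the generator of the Markov process $ze^{-X_t}$ by $\mathcal A$. It is an integro-differential operator, defined at $z$ for bounded functions that are $\C^2$ near $z$. The safe level is
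\[
\bar z=\operatorname{ess\,sup}\int_0^{\tau_d}e^{X_t}dt .
\]
It is infinite if $X$ has a Gaussian part or upward jumps.

\begin{thm}\label{thm:levy}
Suppose that $\theta\ne0$ and $\E X_1^+<\infty$. Then $\psi_0(w)=\phi(w/c)$ for a function $\phi\in\C^1(0,\infty)$. On $(0,\bar z)$, this function is $\C^2$, satisfies $\phi'<0<\phi''$, and solves
\begin{equation}\label{eq:ode}
\la f=\mathcal Af-f'+\min_\alpha\Big[\theta\alpha f'+\frac12\alpha^2f''\Big],\qquad f(0)=1,\quad f(\infty)=0 .
\end{equation}
It is the only solution in $\C[0,\infty)\cap\C^2(0,\bar z)$ that vanishes on $[\bar z,\infty)$. The strategy \eqref{eq:fb}, with $\psi_t(w)=\phi(w/c_t)$ before death, is optimal.
\end{thm}

\begin{proof}
See Section~\ref{sec:rest}.
\end{proof}

In the model of Bayraktar and Young (2011), $dc_t=c_t(a\,dt+b\,dB^c_t)$ with $b>0$, and $B^c$ has correlation $\rho\in(-1,1)$ with $B$. Then $\beta=b\rho$, the process $X$ is a Brownian motion with drift, $\bar z=\infty$, and
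\[
\mathcal Af=\tilde rzf'+\tfrac12\nu^2z^2f'',\qquad \nu^2=b^2(1-\rho^2),\qquad \tilde r=r-a+\nu^2+\beta\vartheta .
\]
Their strategies do not observe $\tau_d$. This makes no difference, because only decisions taken before death matter. Thus Theorem~\ref{thm:levy} recovers their regularity result when $\mu-r\ne\sigma b\rho$.

\subsection{Limits of the Regularity}\label{sec:2.3}

The condition $\theta\neq0$ cannot be dropped, even in the original model. The next theorem settles the remaining case of that model and corrects Theorems 2.1 and 2.2 of Bayraktar and Young (2011), which do not exclude it.

\begin{thm}\label{thm:res}
In the model of Bayraktar and Young, suppose that $\mu-r=\sigma b\rho$, so that $\tilde r=r-a+b^2$. If $\la\ge\tilde r$, the conclusions of Theorem~\ref{thm:levy} hold. If $\la<\tilde r$, then \eqref{eq:ode} has no solution in $\C[0,\infty)\cap\C^2(0,\infty)$.
\end{thm}

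Nor can the exceptional times be removed from Theorem~\ref{thm:main}. At a fixed time, $\psi_t'$ has no H\"older exponent valid for all models.

\begin{thm}\label{thm:sharp}
For every $\eta\in(0,1]$, there is a model satisfying {\rm(A1)--(A3)} in which $\psi_0$ is not locally $\C^{1,\eta}$ on $\{\psi_0>0\}$. The market coefficients and the hazard rate are constant, and consumption takes two values.
\end{thm}

Both theorems are proved in Section~\ref{sec:rest}.

\section{Proofs of Theorems \ref{thm:main}--\ref{thm:sharp}}\label{sec:3}

\subsection{Scheme of the Proofs}\label{sec:scheme}

We proceed in six steps.
\begin{itemize}
\item[1.] Make $\theta$ a constant unit vector, and bound the value near $z=0$ and $z=\infty$ (Lemma~\ref{lem:bounds}).
\item[2.] Construct smooth approximations $V^n$, and show that they converge (Proposition~\ref{prop:conv}).
\item[3.] Prove two entropy inequalities, and deduce bounds on the risk tolerance that are uniform in $n$ (Propositions~\ref{prop:ent} and \ref{prop:est}).
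\item[4.] Show that the limit is a classical solution, strictly convex at all times and $\C^1$ at time $0$ (Propositions~\ref{prop:exist} and \ref{prop:all}).
\item[5.] Identify every classical solution with the value, and construct the optimal strategy (Propositions~\ref{prop:ver} and \ref{prop:opt}).
\item[6.] Prove Theorems~\ref{thm:levy}--\ref{thm:sharp}.
\end{itemize}

\subsection{Reductions and Elementary Bounds}\label{sec:red}

Let $U_t(z)$ be the minimal conditional probability of ruin for \eqref{eq:Z} when $Z_t=z$, so that $\psi_t(w)=U_t(w/N_t)$. We make two reductions.

First, restart the model at a fixed time $t$, conditionally on $\{\tau_d>t\}$. The assumptions are preserved, and a classical solution restricts to a classical solution. Hence it suffices to prove the identification $V=U$ and the $\C^1$ property at time $0$, provided that we allow $\F_0$-measurable initial wealth. Uniqueness follows from the identification, because solutions are c\`adl\`ag.

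Second, fix a unit vector $\ee$. The coefficients after death are irrelevant, so let $\theta=\ee$ there. Use $\int_0^t|\theta|^2ds$ as the new clock and $\int|\theta|O\,dB$ as the new Brownian motion, in which $O$ is a $\mathbb G$-progressively measurable orthogonal matrix with $O\theta=|\theta|\ee$. The clock is $\mathbb G$-adapted, continuous, and strictly increasing. The change therefore preserves (A1), the continuity of $\Lambda$, and Definition~\ref{def}. It replaces $(\alpha,\theta,\kappa)$ by $(O\alpha/|\theta|,\ee,\kappa/|\theta|^2)$.

Until Section~\ref{sec:rest}, we thus assume that $\theta\equiv\ee$, and we write
\[
\zeta=\tau_d,\qquad A_t=\int_0^t\kappa_s\,ds,\qquad\kappa^*=\sup_{t<\zeta}\kappa_t,\qquad\bar\P=e^{-t}dt\otimes\P .
\]

\begin{lem}\label{lem:bounds}
For $t\ge0$ and $z>0$,
\begin{equation}\label{eq:b1}
\E\Big[e^{-\zeta}\Big(1-\frac{z+A_t}{A_\zeta}\Big)_+^2\,\Big|\,\G_t\Big]\le U_t(z)\le\P(A_\zeta>z\mid\G_t).
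\end{equation}
There are random variables $\xi_z\ge0$, not depending on $t$ and tending to $0$ in $L^1$ as $z\to0$, such that
\begin{equation}\label{eq:b2}
\one_{\{t<\zeta\}}(1-U_t(z))\le\E[\xi_z\mid\G_t].
\end{equation}
\end{lem}

\begin{proof}
The strategy $\alpha=0$ gives the upper bound in \eqref{eq:b1}. The other bounds are trivial on $\{t\ge\zeta\}$. On $\{t<\zeta\}$, fix a strategy and condition on $\F_t\vee\G_\infty$. Let $\Q$ have density $\exp(-\ee\cdot(B_\zeta-B_t)-(\zeta-t)/2)$. The process $Z+A-A_t$, stopped at ruin, is a nonnegative $\Q$-local martingale on $[t,\zeta]$. The event $S$ of no ruin therefore has $\Q(S)\le u:=z/(A_\zeta-A_t)$. By the Cauchy-Schwarz inequality, still conditionally,
\[
\P(S)\le\sqrt{e^\zeta u},\qquad\P(S^c)\ge e^{-\zeta}(1-u)_+^2 .
\]
The second inequality gives the lower bound in \eqref{eq:b1}. Because $\P(t<\zeta\le t+\delta\mid\G_t)=\E[\Lambda_{t+\delta}-\Lambda_t\mid\G_t]$, the first gives \eqref{eq:b2} with
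\[
\xi_z=\sup_s(\Lambda_{s+\delta}-\Lambda_s)+1\wedge\Big(\frac{ze^\zeta}{\min_{s\le\zeta}(A_{s+\delta}-A_s)}\Big)^{1/2}.
\]
Since $\Lambda$ is continuous and $\E\Lambda_\infty=1$, it remains to let $\delta=\delta(z)$ tend to $0$ slowly enough.
\end{proof}

\subsection{A Sequence of Regular Approximations}

Fix $n\ge2$. Let $\mathcal K_n$ be the set of functions $f(z)=\int_z^\infty p$ such that $f(0)=1$, the function $p>0$ is absolutely continuous, and $q=-p'$ satisfies $q/n\le p\le2nq$ a.e. This set is closed under countable convex combinations, and it contains $e^{-nz}$. Its elements correspond to measurable functions $R:[0,\infty)\to[1/n,2n]$ through
\begin{equation}\label{eq:pR}
p(z)=p(0)\exp\Big(-\int_0^z\frac{dx}{R(x)}\Big),\qquad\int_0^\infty p\,dz=1 .
\end{equation}
We use the norm $\|f\|=\int_0^\infty(1+z)|f''|\,dz$, which dominates $\|f\|_\infty$, $\|f'\|_1$, and $\|f''\|_1$. By dominated convergence, a.e.\ convergence of the functions $R$ implies convergence in this norm. Hence, for each $k\in[1/n,n]$, there is a countable dense set $\mathcal S_n(k)\subset\mathcal K_n$ of functions whose $R$ is smooth, equal to $2k$ near $0$, and constant near infinity.

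\begin{lem}\label{lem:step}
Let $f\in\mathcal S_n(k)$ and $T>0$. There is a solution $v\in\C^{1,2}([0,T]\times[0,\infty))$ of
\begin{equation}\label{eq:step}
v_t=kv_z+\frac{v_z^2}{2v_{zz}},\qquad v(T,\cdot)=f,
\end{equation}
with $v(t,\cdot)\in\mathcal K_n$. Its risk tolerance $R$ has bounded continuous derivatives $R_t,R_z,R_{zz}$, and $R(t,0)=2k$.
\end{lem}

\begin{proof}
Put $\partial=\partial_t-k\partial_z$. We solve Black's equation
\[
\partial R+\tfrac12R^2R_{zz}=0,\qquad R(t,0)=2k,\qquad R(T,\cdot)=-f'/f'' .
\]
In reversed time $s$, the function $u=1/R$ must solve $u_s=(\frac12u^{-2}u_z)_z-ku_z$. The maximum principle confines $u$ to $[1/(2n),n]$, so we may alter the coefficient outside this range and treat the equation as uniformly parabolic. For such an equation, with smooth coefficients and smooth compatible data, the Dirichlet problem on a bounded interval has a classical solution, with local $\C^{1+\gamma/2,2+\gamma}$ estimates up to the boundary; see Ladyzhenskaya, Solonnikov, and Ural'tseva (1968, Chapter V, in particular Theorem 6.1). We solve on $[0,l]$ with constant boundary values and let $l\to\infty$. This produces $R$.

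Define $p(t,\cdot)$ by \eqref{eq:pR}, and put $v=\int_z^\infty p$ and $h=pR/2$. Then $h_z=\frac12p(R_z-1)$. Black's equation says that $\partial\log p+\frac12R_z$ does not depend on $z$. Hence $\partial p+h_z=C(t)p$ for some function $C$. Integration over $(0,\infty)$ gives $C(t)=kp(t,0)-h(t,0)=0$. Integration over $(z,\infty)$ then gives \eqref{eq:step}.
\end{proof}

Let $t_j=j2^{-n}$. For $t\in[t_j,t_{j+1})$, put $\G^n_t=\G_{t_j}$, and let $\kappa^n_t$ be the average of $\kappa$ over $[t_{j-1},t_j]$, rounded up to a multiple of $1/n$ and capped at $n$. On the first interval, let $\kappa^n=1$. Put $\zeta_n=n\wedge\min\{t_j:t_j\ge\zeta\}$. Almost surely, $\kappa^n\to\kappa$ in $L^1_{\rm loc}$ and $\zeta_n\to\zeta$. For every integer $L\ge1$,
\begin{equation}\label{eq:L}
\kappa^*\le L\quad\text{implies}\quad\kappa^n\le L\text{ on }[0,\zeta_n).
\end{equation}

We define $V^n$ backward in time. For $t\ge\zeta_n$, let $V^n(t,z)=e^{-nz}$. On $\{t_j<\zeta_n\}$, let $f_j$ be the first element, in a fixed enumeration of $\mathcal S_n(\kappa^n_{t_j})$, such that
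\begin{equation}\label{eq:grid}
\big\|f_j-\E[V^n(t_{j+1},\cdot)\mid\G_{t_j}]\big\|\le8^{-n}.
\end{equation}
On $[t_j,t_{j+1})$, let $V^n$ be the solution from Lemma~\ref{lem:step} with $k=\kappa^n_{t_j}$ and terminal value $f_j$. By induction, $V^n(t_j,\cdot)$ is $\G_{t_j}$-measurable and takes countably many values in $\mathcal K_n$, so the construction is well defined. There are at most $n2^n$ steps, and the errors in \eqref{eq:grid} add up to at most $2^{-n}$. A superscript $n$ marks the quantities $p,q,R,h,D_I$ associated with $V^n$.

\begin{prop}\label{prop:conv}
For each $t$ and $z$, we have $V^n(t,z)\to\E[U_t(z)\mid\bigvee_n\G^n_t]$ in $L^1$.
\end{prop}

\begin{proof}
Consider a bounded strategy that, on each $[t_j,t_{j+1})$, is progressively measurable for $\F_{t_j}\vee\sigma(B_u:u\le s)$. Let $Z^n$ solve \eqref{eq:Z} from $Z^n_t=x$ with $\kappa^n$ in place of $\kappa$. Let $\tau$ be the first time $s\ge t$ at which $Z^n_s=0$ or $s\ge\zeta_n$. Between grid times, we apply It\^o's formula and \eqref{eq:step}. At grid times, we use \eqref{eq:grid}: by (A1), conditioning a $\G_\infty$-measurable variable on $\F_{t_j}\vee\sigma(B_u:u\le t_{j+1})$ is the same as conditioning it on $\G_{t_j}$. We obtain
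\begin{equation}\label{eq:appver}
\E[e^{-nZ^n_\tau}\mid\G^n_t]\ge V^n(t,x)-2^{-n}.
\end{equation}
For the Lipschitz feedback $\alpha_s=R^n(s,Z^n_s)\ee$, stopped at $\tau$, the left side is also at most $V^n(t,x)+2^{-n}$.

Fix $\eps\in(0,z/2)$. Take the strategy generated by this feedback from $x=z-\eps$, and use it in the true model from wealth $z$. Outside an event whose probability tends to $0$, ruin in the true model implies $Z^n_\tau=0$. Hence, with an error that vanishes in $L^1$,
\[
\E[U_t(z)\mid\G^n_t]\le V^n(t,z-\eps)+o(1).
\]

Conversely, let $\alpha$ be admissible from wealth $z$. There are bounded strategies $\alpha^n$, constant and $\F_{t_j}$-measurable on each $[t_j,t_{j+1})$, that converge to $\alpha$ in $L^2_{\rm loc}(dt)$ in probability. From $x=z+\eps$, their wealth processes converge to $Z+\eps$, locally uniformly in probability. Thus $e^{-nZ^n_\tau}\to0$ in probability on the event that $\alpha$ avoids ruin, and \eqref{eq:appver} gives
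\[
V^n(t,z+\eps)\le\P(\tau_0<\zeta\mid\G^n_t)+o(1).
\]
Strategies can be pasted along $\F_t$-measurable events, so $\P(\tau_0<\zeta\mid\F_t)$ can be made arbitrarily close to $U_t(z)$ in $L^1$. Finally, $|V^n(t,z\pm\eps)-V^n(t,z)|\le2\eps/z$. Therefore $V^n(t,z)-\E[U_t(z)\mid\G^n_t]\to0$ in $L^1$, and martingale convergence finishes the proof.
\end{proof}

\subsection{Entropy Estimates for the Risk Tolerance}

Let $g\ge0$ be continuous with compact support in $(0,\infty)$, and let $\chi\in\C_c^2(0,\infty)$ satisfy $0\le\chi\le1$. For $f\in\mathcal K_n$, define
\[
H_+(f)=\iint\Big(\frac pK-q\Big)_+g(K)\,dK\,dz,\qquad
H_-(f)=\iint\chi(z)\Big(q-\frac pK\Big)_+g(K)\,dK\,dz .
\]
Both functionals are convex in $f$. They are Lipschitz for $\|\cdot\|$ with constant $\ell(g)=\int(1+1/K)g(K)\,dK$. Because $\int p=1$ and $\int_z^\infty q\le1/z$,
\begin{equation}\label{eq:Hb}
0\le H_+\le\int\frac{g(K)}K\,dK,\qquad0\le H_-\le C_\chi\|g\|_1 .
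\end{equation}

\begin{prop}\label{prop:ent}
Let $L\ge1$ be an integer and $t$ a grid time. Let $\tau$ be the first grid time $s\ge t$ at which $s\ge\zeta_n$ or $\kappa^n_s>L$. If $g$ is supported in $[2L,\infty)$, then
\begin{equation}\label{eq:E+}
\begin{split}
H_+(V^n(t))&+\frac12\E\Big[\int_t^\tau\!\!\int p^ng(R^n)(R^n_z)^2\,dz\,du\,\Big|\,\G_t\Big]\\
&\le\P(\kappa^*>L\mid\G_t)\int\frac{g(K)}K\,dK+2^{-n}\ell(g).
\end{split}
\end{equation}
If $g$ is supported in $(0,5L]$ and $t=0$, then, for every $s>0$,
\begin{equation}\label{eq:E-}
\begin{split}
\E H_-(V^n(0))&+\frac12\E\int_0^{s\wedge\tau}\!\!\int\chi\,p^ng(R^n)(R^n_z)^2\,dz\,du\\
&\le\E H_-(V^n(s\wedge\tau))+C_\chi Ls\|g\|_1+2^{-n}\ell(g).
\end{split}
\end{equation}
\end{prop}

\begin{proof}
We drop the superscript $n$. Put
\[
\Psi_+(R)=\int(R/K-1)_+\,g(K)\,dK,\qquad\Psi_-(R)=\int(1-R/K)_+\,g(K)\,dK .
\]
Then $H_+=\int q\Psi_+(R)\,dz$, $H_-=\int\chi q\Psi_-(R)\,dz$, and $R\Psi_\pm''(R)=g(R)$. Let $\Psi$ be either function, and put $\Gamma=\Psi-R\Psi'$.

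Between grid times, let $k$ be the value of $\kappa^n$ and $\partial=\partial_t-k\partial_z$. By \eqref{eq:step}, $\partial p=-h_z$ and $\partial q=h_{zz}$. Hence
\[
\partial\big(q\Psi(R)\big)=\Gamma h_{zz}-\Psi'h_z=(\Gamma h_z-\Psi'h)_z+\Psi''R_z(Rh_z+h).
\]
Substituting $h=pR/2$ and $h_z=\frac12p(R_z-1)$, we arrive at the identity
\begin{equation}\label{eq:id}
\partial_t\big(q\Psi(R)\big)=J_z+\tfrac12\,p\,g(R)R_z^2,\qquad J=kq\Psi(R)+\tfrac12p\big(\Gamma(R)R_z-\Psi(R)\big).
\end{equation}
Before $\tau$, we have $k\le L$. For $\Psi_+$, the flux $J$ vanishes at $z=0$, because $R=2k\le2L$ there, and it decays exponentially at infinity. So $\int J_z\,dz=0$.

For $\Psi_-$, we have $0\le\Psi_-\le\|g\|_1$. Also $\Gamma(R)R_z=\partial_z\hat\Gamma(R)$, in which $0\le\hat\Gamma(R)=\int(R\wedge K)g(K)\,dK\le5L\|g\|_1$. Integration by parts gives
\[
\Big|\int\chi J_z\,dz\Big|\le\int|\chi'|(Lq+p)\Psi_-\,dz+\int(|\chi''|p+|\chi'|q)\hat\Gamma\,dz\le C_\chi L\|g\|_1 .
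\]

At a grid time, Jensen's inequality and \eqref{eq:grid} give
\[
H_\pm(V^n(t_{j+1}-))\le\E[H_\pm(V^n(t_{j+1}))\mid\G_{t_j}]+8^{-n}\ell(g).
\]
We integrate \eqref{eq:id} and add over the grid intervals. This proves \eqref{eq:E-}. For \eqref{eq:E+}, we also use \eqref{eq:Hb} and the fact that $H_+(V^n(\tau))=0$ on $\{\kappa^*\le L\}$. Indeed, on that event $\tau\ge\zeta_n$ by \eqref{eq:L}, so $R\equiv1/n$ at time $\tau$.
\end{proof}

For $I=[z_1,z_2]\subset(0,\infty)$ and $\delta>0$, let $I_n=I\cap\{p^n\ge\delta\}$. This is an interval, because $p^n$ decreases. Put
\[
\Xi^n_{I,\delta}(t)=\sup_{I_n}\Big(R^n+\frac1{R^n}\Big)+\int_{I_n}(R^n_z)^2\,dz,
\]
with $\Xi^n_{I,\delta}=0$ if $I_n$ is empty.

\begin{prop}\label{prop:est}
For all $I$, $\delta$, and $L$,
\begin{gather}
\sup_n\E\Big[\one_{\{\kappa^*\le L\}}\int_0^LD^n_I\,dt\Big]<\infty,\label{eq:D}\\
\lim_{m\to\infty}\limsup_{n\to\infty}\bar\P(\Xi^n_{I,\delta}>m)=0.\label{eq:tight}
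\end{gather}
\end{prop}

\begin{proof}
We may assume that $L$ is a power of $2$. Times $t\ge\zeta_n$ can be ignored, since then $D^n_I\le1/n$ and, for large $n$, $I_n$ is empty. On $\{\kappa^*\le L\}$, each stopping time $\tau$ used below equals $\zeta_n$. Choose $\chi=1$ on $[z_1/2,z_2]$.

{\it Levels $R^n\le4L$.} Apply \eqref{eq:E-} with $s=L$ and a function $0\le g\le1$ that equals $1$ on $[1/n,4L]$ and is supported in $[1/(2n),5L]$. By \eqref{eq:Hb}, this bounds
\[
\E\Big[\one_{\{\kappa^*\le L\}}\int_0^L\!\!\int_Ip^n(R^n_z)^2\one_{\{R^n\le4L\}}\,dz\,dt\Big]
\]
uniformly in $n$.

{\it Levels $R^n>4L$.} Fix $g_0$ equal to $1$ on $[4,8]$ and supported in $[2,16]$. For $L\le2^i\le n$, apply \eqref{eq:E+} at $t=0$ with $g(K)=g_0(2^{-i}K)$ and with $2^i$ in place of $L$. Since $R^n\le2n$, the sum of these inequalities gives
\[
\E\Big[\one_{\{\kappa^*\le L\}}\int_0^{\zeta_n}\!\!\int_0^\infty p^n(R^n_z)^2\one_{\{R^n>4L\}}\,dz\,dt\Big]\le C\sum_{i\ge0}\P(\kappa^*>2^i)+Cn2^{-n}.
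\]
The series converges by (A3). Moreover, $R^n(t,0)\le2L$ and $p^n$ decreases, so the Cauchy-Schwarz inequality gives
\[
p^n(z)\big(R^n(z)-4L\big)_+^2\le z\int_0^zp^n(R^n_z)^2\one_{\{R^n>4L\}}\,dx .
\]
These three estimates prove \eqref{eq:D}.

{\it The lower bound for $R^n$.} On $I_n$ we have $p^n\ge\delta$. Hence \eqref{eq:D} controls every term of $\Xi^n_{I,\delta}$ except $\sup1/R^n$. Suppose that $I_n$ is not empty. Then the interval $I_n'=[z_1/2,z_2]\cap\{p^n\ge\delta\}$ contains $[z_1/2,z_1]$, and by \eqref{eq:pR},
\[
\int_{I_n'}\frac{dz}{R^n}\le C_0:=\log\frac2{z_1\delta}.
\]
If $m$ is so large that $e^mz_1/2>C_0$, then $R^n>e^{-m}$ somewhere in $I'_n$. If also $\inf_{I_n}R^n<e^{-2m}$, then $\log R^n$ crosses $[-2m,-m]$. Consequently,
\[
m^2\le\Big(\int_{I_n'}\frac{|R^n_z|}{R^n}\one_{\{e^{-2m}\le R^n\le1\}}\,dz\Big)^2\le\frac{C_0}\delta\int\chi\,p^ng(R^n)(R^n_z)^2\,dz,
\]
whenever $g(K)\ge1/K$ on $[e^{-2m},1]$. We can choose such a $g$ with support in $(0,2]$ and $\|g\|_1\le3m$. By \eqref{eq:E-} and \eqref{eq:Hb},
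\[
\limsup_n\bar\P\big(t\le L,\ \kappa^*\le L,\ \inf\nolimits_{I_n}R^n<e^{-2m}\big)\le C/m,
\]
with $C$ independent of $m$. Let $m\to\infty$ and then $L\to\infty$.
\end{proof}

\subsection{Existence and Regularity of a Solution}

\begin{prop}\label{prop:exist}
There is a classical solution $V$. Along a subsequence, $V^n(t,\cdot)\to V(t,\cdot)$ locally uniformly, a.s., for all dyadic $t$. The bounds \eqref{eq:b1}, \eqref{eq:b2}, and \eqref{eq:D} hold for $V$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:conv} and the bound $p^n\le1/z$, a subsequence of $V^n$ converges locally uniformly in $z$ to a convex function $\tilde V$. The convergence holds $\bar\P$-a.e., and a.s.\ at each dyadic time. By \eqref{eq:b1}, $\tilde V(t,\infty)=0$, so $\{\tilde V>0\}$ is the set on which the right derivative of $\tilde V$ is negative.

{\it Regularity.} By \eqref{eq:tight} and Fatou's lemma, $\liminf_n\Xi^n_{I,\delta}<\infty$ for all rational $I$ and $\delta$, $\bar\P$-a.e. Fix such a point $(t,\omega)$ and any subsequence along which $\Xi^n_{I,\delta}$ is bounded. Since $q^n=p^n/R^n$, the functions $p^n\vee\delta$ are uniformly Lipschitz on $I$. As $I$ and $\delta$ are arbitrary, $\tilde V(t,\cdot)$ is $\C^1$. By convexity, $p^n\to p$ locally uniformly. On $I\cap\{p\ge2\delta\}$, the functions $R^n$ of the subsequence are eventually bounded in $H^1$ and bounded away from $0$. The Arzel\`a-Ascoli theorem shows that $\tilde V$ is $\C^2$ there, that $q>0$ and $R\in H^1$, and that $R^n\to R$ uniformly along the subsequence.

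It follows that, for every $m$,
\[
\one_{\{\Xi^n_{I,\delta}\le m\}}\sup_{I\cap\{p\ge2\delta\}}|R^n-R|\to0\qquad\bar\P\text{-a.e.}
\]
By \eqref{eq:tight}, the supremum itself tends to $0$ in $\bar\P$-measure. Along a further subsequence, $R^n\to R$ locally uniformly on $\{p>0\}$, $\bar\P$-a.e. Weak lower semicontinuity gives $D_I\le\liminf D^n_I$, so \eqref{eq:D} holds for the limit. Thus $\tilde V$ has property (a).

{\it The equation.} Fix $z$. We have $h^n(\cdot,z)\to h(\cdot,z)$ in measure. On $\{p>0\}$ this was just shown, and on $\{p=0\}$ it follows from $h^n\le\frac12\sqrt{p^nD^n_I}$. By the same inequality and \eqref{eq:D}, $h^n$ is bounded in $L^2([0,L]\times\{\kappa^*\le L\})$. Therefore the drifts
\[
F^n=(h^n-\kappa^np^n)\one_{\{t<\zeta_n\}}\quad\text{converge to}\quad F=h-\kappa p
\]
in $L^1(dt)$, in probability. Put $\mathcal E^n_t=\exp(-\int_0^t|F^n|\,ds)$ and
\[
Y^n_t=\mathcal E^n_tV^n(t,z)-\int_0^t\mathcal E^n_s\big(F^n_s-|F^n_s|V^n(s,z)\big)\,ds .
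\]
Then $|Y^n|\le3$. By \eqref{eq:step} and \eqref{eq:grid}, $|\E[Y^n_u\mid\G^n_t]-Y^n_t|\le2^{-n}$ for $u\ge t$. So $Y^n$ converges in $L^1$, at each time, to a bounded martingale for the filtration $\bigvee_n\G^n_t$. This $\sigma$-algebra lies between $\G_{t-}$ and $\G_t$, and it equals $\G_t$ for dyadic $t$. The limit therefore agrees a.s.\ with a c\`adl\`ag $\mathbb G$-martingale at each dyadic time and at all but countably many other times.

Define $V(t,z)$ as the limit of $\tilde V(s,z)$ as $s\downarrow t$ through dyadic times, first for rational $z$ and then for all $z$ by the Lipschitz bound. This field is c\`adl\`ag, convex in $z$, and zero for $t\ge\zeta$. It equals $\tilde V$ at dyadic times and $\bar\P$-a.e. Removing the factor $\exp(-\int|F|)$ by integration by parts gives (b).

{\it Boundary values.} At dyadic times, $V(t,z)=\E[U_t(z)\mid\G_t]$, so $V$ satisfies \eqref{eq:b1} and \eqref{eq:b2}. By right-continuity, these bounds hold for all times simultaneously; in the lower bound of \eqref{eq:b1} we keep $z+A_t$ fixed. Doob's maximal inequality and monotonicity in $z$ give (c).
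\end{proof}

\begin{prop}\label{prop:all}
Almost surely, for all $t$, the function $V(t,\cdot)$ of Proposition~\ref{prop:exist} is strictly decreasing and strictly convex on $\{V>0\}$. Also, $V(0,\cdot)\in\C^1(0,\infty)$ a.s.
\end{prop}

\begin{proof}
Strict decrease follows from convexity and $V(t,\infty)=0$. In \eqref{eq:E+}, choose $g$ supported in $[2L,4L]$ with $\int g(K)\,dK/K=1$. Then $H_+\ge\int(p-4Lq)_+\,dz$. Put $\eta_L=\sup_t\P(\kappa^*>L\mid\G_t)$, which decreases to $0$ a.s.\ by Doob's inequality. Letting $n\to\infty$, we obtain, for dyadic $t$ and all $0<x<y$,
\[
V(t,x)-V(t,y)\le4L\big(p(t,x-)-p(t,y+)\big)+\eta_L .
\]
Here we used that an inequality of this form is preserved under locally uniform limits of convex functions. For the same reason, it extends to all $t$. If $V(t,\cdot)$ is affine near $[x,y]$, then $L\to\infty$ gives $V(t,x)=V(t,y)$, and so $V(t,x)=0$. This proves strict convexity.

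Next, let $\chi$ be supported in $I$, and let $\Delta$ be the largest jump of $p(0,\cdot)$ in the interior of $\{\chi=1\}$. For $m\ge1$, choose $g$ supported in $[1/(2m),1/m]$ with $\|g\|_1=1$. Then
\[
(q-2mp)_+\le q\Psi_-(R)\le q\,\one_{\{R<1/m\}} .
\]
For $[x,y]\subset\{\chi=1\}$, the first inequality gives $p^n(0,x)-p^n(0,y)\le H_-(V^n(0))+2m(y-x)/x$. Hence $\Delta\le\liminf_nH_-(V^n(0))$. The second inequality shows that $H_-(V^n(s))\le\int_{\{p^n<\delta\}}q^n\,dz\le\delta$ whenever $\Xi^n_{I,\delta}(s)\le m$. Also, $V^n(s\wedge\tau)=V^n(s)$ on $\{\kappa^*\le L\}$. Averaging \eqref{eq:E-} over $s\in(0,s_0)$, with $s_0\le1$, gives
\[
\E\Delta\le\delta+C_\chi\Big(s_0^{-1}\limsup_n\bar\P(\Xi^n_{I,\delta}>m)+\P(\kappa^*>L)+Ls_0\Big).
\]
Let $m\to\infty$, then $\delta,s_0\to0$, and finally $L\to\infty$. We find that $\Delta=0$ a.s.
\end{proof}

\subsection{Verification and the Proof of Theorem~\ref{thm:main}}\label{sec:ver}

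Until Proposition~\ref{prop:opt}, $V$ denotes an arbitrary classical solution. The initial wealth $z>0$ is $\F_0$-measurable. We let $p$ be minus the right derivative, and we put $R=0$ at the exceptional points $(t,\omega)$ of Definition~\ref{def}(a). For integers $k\ge2$, choose smooth functions $0\le\chi_k\le1$, equal to $1$ on $[1/k,k]$ and supported in $[1/(2k),2k]$. Define the truncated feedback
\[
a_k(t,x)=R(t,x)\,\chi_k(x)\,\chi_k(p(t,x)),
\]
with $a_k=0$ for $x\le0$. Since $Rp_z=-p$, both $\sup_xa_k^2$ and $\int(\partial_xa_k)^2dx$ are at most $\hat D_t:=C_k(1+D_{[1/(2k),2k]}(t))$, which is locally integrable. Thus
\begin{equation}\label{eq:hol}
|a_k(t,x)-a_k(t,y)|^2\le\hat D_t\,|x-y| .
\end{equation}

\begin{lem}\label{lem:sde}
Equation \eqref{eq:Z} with $\alpha_t=a_k(t,Z_t)\ee$ and $Z_0=z$ has an $\mathbb F$-adapted solution $Z^k$. Pathwise uniqueness holds up to any stopping time.
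\end{lem}

\begin{proof}
On a bounded horizon, pass to the equivalent measure $\Q$ under which $B_t+t\ee$ is a Brownian motion. By stopping, assume that $\int\hat D\,dt\le m$. Mollify $a_k$ in $x$ at scale $\eps$. The result has the square-integrable Lipschitz constant $C(\hat D_t/\eps)^{1/2}$, so the mollified equation has a solution. The difference $Y$ of the solutions at scales $\eps'\le\eps$ is a $\Q$-local martingale with $d\langle Y\rangle\le C\hat D(|Y|+\eps)\,dt$. Let $f_\eps''(y)=1/(|y|+\eps)$ and $f_\eps(0)=f_\eps'(0)=0$. It\^o's formula gives
\[
f_\eps(y)\,\Q(\sup|Y|\ge y)\le Cm\qquad\text{for }y>0 .
\]
Since $f_\eps(y)\to\infty$ as $\eps\to0$, the approximate solutions converge uniformly in probability. By \eqref{eq:hol}, the limit solves the equation. The same estimate, applied to two solutions, proves uniqueness.
\end{proof}

For an admissible strategy, put $G_t=\frac12q(t,Z_t)\,|\alpha_t-R(t,Z_t)\ee|^2$.

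\begin{lem}\label{lem:ito}
Let $\tau\le\zeta$ be an $\mathbb F$-stopping time such that $Z$ stays in a compact interval $I\subset(0,\infty)$ on $[0,\tau)$. Then
\[
\E[V(\tau,Z_\tau)\mid\F_0]\ge V(0,z)+\E\Big[\int_0^\tau G\,dt\,\Big|\,\F_0\Big],
\]
with equality when $Z=Z^k$.
\end{lem}

\begin{proof}
We work on $\{\tau>0\}$. Let $I'\subset(0,\infty)$ be a compact neighborhood of $I$; when $Z=Z^k$, let it contain $[1/(2k),2k]$. Let $\tau'$ be the $\mathbb G$-stopping time at which $\int(1+\kappa+D_{I'})\,dt$ reaches $m$. We may assume that $\tau\le\tau'$ and that $\int_0^\tau|\alpha|^2dt\le m$. The general case follows as $m\to\infty$, by bounded and monotone convergence.

A superscript $\eps$ denotes mollification in $z$. Put $v(t,x)=V^\eps(t\wedge\tau',x)$ and $Y=Z_{\cdot\wedge\tau}$. Along a partition $(s_i)$, split each increment of $v(t,Y_t)$ as
\[
\big[v(s_{i+1},Y_{s_{i+1}})-v(s_{i+1},Y_{s_i})\big]+\big[v(s_{i+1},Y_{s_i})-v(s_i,Y_{s_i})\big].
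\]
To the first bracket, apply It\^o's formula in the filtration $(\F_t\vee\G_\infty)$, in which $v(s_{i+1},\cdot)$ is known from the start. By (b) and (A1), the second bracket has the same $\F_{s_i}$-conditional mean as $\int_{s_i}^{s_{i+1}}\one_{\{s<\tau'\}}(h^\eps-\kappa p^\eps)(s,Y_{s_i})\,ds$. The $x$-derivatives of $v$ are bounded on $I$ and right-continuous in time. We may therefore refine the partition by dominated convergence. Optional stopping at $\tau$ then gives
\[
\E[V^\eps(\tau,Z_\tau)\mid\F_0]=V^\eps(0,z)+\E\Big[\int_0^\tau\Big(h^\eps-(\alpha\cdot\ee)\,p^\eps+\tfrac12|\alpha|^2q^\eps\Big)(t,Z_t)\,dt\,\Big|\,\F_0\Big].
\]
Here $V^\eps_{zz}=q^\eps$ for a.e.\ $t$, because $p$ is continuous, monotone, and $\C^1$ off one point. The integrand is the mollification of $\frac12q|\alpha_t-R\ee|^2$. It is nonnegative, and it tends to $G$ where $V(t,Z_t)>0$. Fatou's lemma proves the inequality.

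Now let $Z=Z^k$. Where $V(t,Z_t)=0$, we have $\alpha_t=0$, and $h^\eps\to0$ because $h\le\frac12\sqrt{pD_{I'}}$ and $p$ is continuous. So the integrand converges a.e.\ to $G$. By \eqref{eq:hol} and the bounds $a_k^2q\le2h$ and $\eps q^\eps\le C$,
\[
|\alpha|^2q^\eps\le2(a_k^2q)^\eps+2\hat D\eps q^\eps\le C(1+D_{I'}).
\]
The other two terms obey the same bound, and dominated convergence gives equality.
\end{proof}

\begin{prop}\label{prop:ver}
Every classical solution satisfies $V(0,z)=U_0(z)$. For every admissible strategy,
\begin{equation}\label{eq:gap}
\P(\tau_0<\zeta\mid\F_0)\ge V(0,z)+\E\Big[\int_0^{\tau_0\wedge\zeta}G\,dt\,\Big|\,\F_0\Big].
\end{equation}
\end{prop}

\begin{proof}
The time $\tau_0$ is predictable, and by (A1) the time $\zeta$ has a continuous compensator in $\mathbb F$. Hence $\tau_0\ne\zeta$ a.s. Apply Lemma~\ref{lem:ito} at the minimum $\tau$ of $\zeta$ and the exit time of $Z$ from $(1/j,j)$. On $\{\tau_0>\zeta\}$, we have $V(\tau,Z_\tau)=0$ for large $j$, and elsewhere $V\le1$. This proves \eqref{eq:gap}, and so $V(0,z)\le U_0(z)$.

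For the converse, let $k\ge j$ and $I=[1/j,j]$. Let $\tau'$ be the time at which $\int(1+D_I)\,dt$ reaches $m$. Follow $Z^k$ until the minimum $\tau$ of $\zeta$, $\tau'$, and the exit time from $(1/j,j)$, and then use $\alpha=0$. Before $\tau$,
\[
G\le h\,\one_{\{p<1/k\}}\le\tfrac12\sqrt{D_I/k}.
\]
Hence $\E V(\tau,Z_\tau)\le\E V(0,z)+m/\sqrt k$. Ruin requires that $\tau'<\zeta$, or that $A_\zeta\ge j$, or that $\tau<\zeta$ and $Z_\tau\le1/j$. Therefore
\[
\E U_0(z)\le\E V(0,z)+\frac m{\sqrt k}+\P(\tau'<\zeta)+\P(A_\zeta\ge j)+\E\Big[1-\inf_{t<\zeta}V(t,1/j)\Big].
\]
Let $k$, $m$, and $j$ tend to infinity in this order, and use (c).
\end{proof}

The classical solution is thus unique, and it is the one constructed in Proposition~\ref{prop:exist}.

\begin{prop}\label{prop:opt}
There is an optimal strategy with $\alpha_t^*=R(t,Z^*_t)\ee$ for a.e.\ $t<\tau_0\wedge\zeta$. Every optimal strategy agrees with it until ruin occurs or $V(t,Z^*_t)$ reaches $0$.
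\end{prop}

\begin{proof}
Let $T_k\le\zeta$ be the first time at which $Z^k_t\notin(1/k,k)$ or $p(t,Z^k_t)\le1/k$. The infimum is attained, because $p(t,Z^k_t)$ is a supremum of right-continuous difference quotients. Before $T_k$, the truncation is inactive. By Lemma~\ref{lem:sde}, the times $T_k$ increase to a limit $T_\infty$, and the processes $Z^k$ patch together to a positive process $Z^*$ on $\bigcup_k[0,T_k]$ with $\alpha^*=R(t,Z^*)\ee$.

On bounded horizons, $X^*=Z^*+A$ is a positive local martingale on $[0,T_\infty)$ under the measure $\Q$. Its quadratic variation $\int_0^{T_\infty}|\alpha^*|^2dt$ is therefore finite. Setting $\alpha^*=0$ from $T_\infty$ on gives an admissible strategy. By Lemma~\ref{lem:ito}, $\E[V(T_k,Z^*_{T_k})\mid\F_0]=V(0,z)$.

Let $S=\{Z^*_{T_\infty}>0\}$. On $S^c$, we have $T_k<T_\infty\le\zeta$, and $V(T_k,Z^*_{T_k})\to1$ by (c). On $S$, we have $p(T_k,Z^*_{T_k})\le1/k$ for large $k$. By convexity, $V(T_k,Z^*_{T_k})\le\sup_tV(t,y)+y/k$ for every $y$, and so $V(T_k,Z^*_{T_k})\to0$. Hence $\P(S^c\mid\F_0)=V(0,z)$.

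It remains to exclude ruin on $S$. The lower bound \eqref{eq:b1} for $V$, together with (A1), gives
\[
V(T_k,Z^*_{T_k})\ge\E\big[e^{-\zeta}(1-X^*_{T_k}/A_\zeta)_+^2\mid\F_{T_k}\big].
\]
The right side converges in $L^1$ to the conditional expectation of $e^{-\zeta}(1-X^*_{T_\infty}/A_\zeta)_+^2$ given $\bigvee_k\F_{T_k}$. This $\sigma$-algebra contains $S$, so $X^*_{T_\infty}\ge A_\zeta$ a.s.\ on $S$. As $A$ is strictly increasing, there is no ruin on $S$, and $\alpha^*$ is optimal.

By \eqref{eq:gap}, every optimal strategy has $G=0$ a.e.\ before $\tau_0\wedge\zeta$. For $\alpha^*$, this and right-continuity force $V(t,Z^*_t)=0$ on $S$ from $T_\infty$ until death. So the feedback formula holds there too. For any other optimal strategy, $G=0$ and pathwise uniqueness give $Z=Z^*$ on each $[0,T_k]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the reductions of Section~\ref{sec:red}. Part (i) follows from Propositions~\ref{prop:exist} and \ref{prop:ver}. Part (ii) follows from Proposition~\ref{prop:all} and from \eqref{eq:b1} at $t=0$. In the original clock, the feedback of Proposition~\ref{prop:opt} is $\alpha^*=R\theta$. Since $\sigma^\top\pi=\beta W+N\alpha$ and $N_tR(t,w/N_t)=-\psi_t'(w)/\psi_t''(w)$, this is \eqref{eq:fb}.
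\end{proof}

\subsection{Proofs of Theorems~\ref{thm:levy}, \ref{thm:res}, and \ref{thm:sharp}}\label{sec:rest}

\begin{proof}[Proof of Theorem~\ref{thm:levy}]
Deleting the jumps below $-1$ gives an integrable L\'evy process that dominates $X$. Hence $\E\sup_{t\le1}X_t<\infty$. By subadditivity, $\E\sup_{t\le\tau_d}X_t<\infty$, so (A3) holds. Scaling and the stationary independent increments give
\[
V(t,z)=\one_{\{t<\tau_d\}}\,\phi(z/\kappa_t),\qquad\kappa_t=ce^{X_t},
\]
for a single deterministic function $\phi$. Since Definition~\ref{def}(a) holds at some $(t,\omega)$ with $t<\tau_d$, it holds for $\phi$. By Theorem~\ref{thm:main}(ii), $\{\phi>0\}=(0,\bar z)$. The boundary values come from Definition~\ref{def}(c).

Take $c=1$ and $z\in(0,\bar z)$. Apply It\^o's formula to $V(t,z)$ until $ze^{-X_t}$ leaves a compact neighborhood of $z$ in $(0,\bar z)$. Before death, the drift is $(\mathcal A\phi-\la\phi)(ze^{-X_t})$. By \eqref{eq:HJB}, it also equals $(\phi'+\frac12\theta^2(\phi')^2/\phi'')(ze^{-X_t})$. Both expressions are right-continuous, and $t\downarrow0$ gives \eqref{eq:ode}.

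Let $f_1$ and $f_2$ be two solutions in the stated class. A positive maximum of $f_1-f_2$ would be attained in $(0,\bar z)$. There $f_1'=f_2'$, $f_1''\le f_2''$, and $\mathcal Af_1\le\mathcal Af_2$. Then \eqref{eq:ode} gives $\la(f_1-f_2)\le0$, a contradiction. Optimality of \eqref{eq:fb} is Theorem~\ref{thm:main}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Now $\theta=0$. With $p=-f'$, equation \eqref{eq:ode} says that
\begin{equation}\label{eq:lin}
f''\ge0,\qquad\la f=(1-\tilde rz)\,p+\tfrac12\nu^2z^2f'' .
\end{equation}
Let $\la<\tilde r$, and suppose that $f$ is a solution. Then $p\ge0$ is non-increasing, and \eqref{eq:lin} gives $p(0+)\le\la$. Thus $p\le\la$ and $f\ge1-\la z$. For $z<1/\tilde r$,
\[
\tfrac12\nu^2z^2f''\ge\la(1-\la z)-\la(1-\tilde rz)=\la(\tilde r-\la)z .
\]
So $f''$ is not integrable at $0$, which contradicts $0\le p\le\la$.

Let $\la\ge\tilde r$, and put $f(z)=\P(\int_0^{\tau_d}e^{X_t}dt>z)$, the probability of ruin for $\alpha=0$. This is the Laplace transform of the hitting time of $0$ for the diffusion with generator $\mathcal A-\partial_z$. It is therefore a smooth solution of the equality in \eqref{eq:lin}. It is positive and non-increasing, with $f(0+)=1$ and $f(\infty)=0$. Differentiation gives
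\[
\tfrac12\nu^2z^2p''+\big((\tilde r+\nu^2)z-1\big)p'=(\la-\tilde r)\,p\ge0 .
\]
Hence $p'$, multiplied by a positive integrating factor, is non-decreasing. If $p'(z_0)\ge0$, then $p$ is non-decreasing on $[z_0,\infty)$. This is impossible, because $0<\int_{z_0}^\infty p<\infty$. So $f'<0<f''$, and $f$ solves \eqref{eq:ode}. By It\^o's formula, $\one_{\{t<\tau_d\}}f(W_t/c_t)$, stopped at ruin, is a bounded submartingale for every strategy and a martingale for $\alpha=0$. Thus $\phi=f$, and $\alpha=0$, which is \eqref{eq:fb}, is optimal. Uniqueness follows as in the preceding proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $d=1$ and $\beta=0$, with constant $\vartheta\ne0$ and $0<\la<r$. For consumption at the constant rate $1$, Young (2004) shows that the minimal probability of ruin is $(1-rw)_+^\gamma$, in which
\[
\gamma=\frac1{2r}\Big[r+\la+m+\sqrt{(r+\la+m)^2-4r\la}\Big],\qquad m=\vartheta^2/2 .
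\]
As $\vartheta\to0$, we have $\gamma\to1$. Fix $\vartheta$ so that $\gamma<1+\eta$.

Let $T>0$ be an unbounded random time, independent of $B$ and $\tau_d$, with $\P(T\le t)=1/\log(1/t)$ for small $t$. Let $c_t=2$ before $T$ and $c_t=1$ from $T$ on, and let $\mathbb G$ be generated by $c$ and $\one_{\{t\ge\tau_d\}}$. Then (A1)--(A3) hold, $\kappa^*$ is bounded, and $\psi_0=V(0,\cdot)$ is deterministic and positive on $(0,2/r)$.

On $\{T\le t<\tau_d\}$, we have $V(t,z)=(1-re^{rt}z)_+^\gamma$. On the complement, $V(t,\cdot)$ is convex. Hence the symmetric second difference of $\E V(t,\cdot)$ at $z_t=e^{-rt}/r$, with step $\delta$, is at least $e^{-\la t}\P(T\le t)(r\delta)^\gamma$.

By \eqref{eq:HJB}, the bound \eqref{eq:D} for $V$, and the Cauchy-Schwarz inequality, $|\E V(t,z)-V(0,z)|\le C\sqrt t$ for small $t$, uniformly for $z$ near $1/r$. Taking $t=\delta^4$, we find that
\[
\psi_0(z_t+\delta)+\psi_0(z_t-\delta)-2\psi_0(z_t)\ge\frac{\delta^\gamma}{C\log(1/\delta)}-C\delta^2 .
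\]
The right side is not $O(\delta^{1+\eta})$. So $\psi_0$ is not $\C^{1,\eta}$ in any neighborhood of $1/r$.
\end{proof}

\section{Summary and Conclusions}\label{sec:4}

Regularity of the minimal probability of lifetime ruin does not depend on a reduction to one variable or on noise in consumption. In an environment independent of the stock noise, a nonvanishing price of risk $\theta$ and a logarithmic moment suffice. Where ruin is possible, the value is strictly convex and $\C^1$ at each time and $\C^2$ at almost every time. It is the unique classical solution of its stochastic HJB equation, and the feedback strategy is optimal. Theorems~\ref{thm:res} and \ref{thm:sharp} show that neither the condition on $\theta$ nor the exceptional times can be removed. We do not know whether the logarithmic moment is needed. We have not treated jumps in stock prices, negative net consumption, or coefficients that depend on the stock noise.

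{\footnotesize
\section*{References}

\rf Bai, L. and L. Miao (2026), Classical solutions for a finite-horizon exit-time problem with degenerate diffusion control, arXiv:2609.15581.

\rf Bayraktar, E., X. Hu, and V. R. Young (2011), Minimizing the probability of lifetime ruin under stochastic volatility, {\it Insurance: Mathematics and Economics}, 49: 194--206.

\rf Bayraktar, E. and V. R. Young (2008), Mutual fund theorems when minimizing the probability of lifetime ruin, {\it Finance Research Letters}, 5: 69--78.

\rf Bayraktar, E. and V. R. Young (2011), Proving regularity of the minimal probability of ruin via a game of stopping and control, {\it Finance and Stochastics}, 15: 785--818. We refer to the statements in arXiv:0704.2244, version of August 27, 2010.

\rf Boccardo, L. and T. Gallou\"et (1989), Non-linear elliptic and parabolic equations involving measure data, {\it Journal of Functional Analysis}, 87: 149--169.

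\rf Cardaliaguet, P. and P. E. Souganidis (2022), On first order mean field game systems with a common noise, {\it Annals of Applied Probability}, 32: 2289--2326.

\rf K\"allblad, S. and T. Zariphopoulou (2017), On the Black's equation for the risk tolerance function, arXiv:1705.07472.

\rf Kramkov, D. and M. S\^{\i}rbu (2006), On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets, {\it Annals of Applied Probability}, 16: 1352--1384.

\rf Ladyzhenskaya, O. A., V. A. Solonnikov, and N. N. Ural'tseva (1968), {\it Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, Providence.

\rf Liang, G., M. S. Strub, Y. Wang, and Z. Yang (2026), Optimal investment to reach a financial goal: a stochastic control framework, arXiv:2610.10046.

\rf Michel, P., S. Mischler, and B. Perthame (2005), General relative entropy inequality: an illustration on growth models, {\it Journal de Math\'ematiques Pures et Appliqu\'ees}, 84: 1235--1260.

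\rf Peng, S. (1992), Stochastic Hamilton-Jacobi-Bellman equations, {\it SIAM Journal on Control and Optimization}, 30: 284--304.

\rf Qiu, J. (2026), Existence and uniqueness of viscosity solutions for stochastic Hamilton-Jacobi-Bellman equations, arXiv:2610.10806.

\rf Yamada, T. and S. Watanabe (1971), On the uniqueness of solutions of stochastic differential equations, {\it Journal of Mathematics of Kyoto University}, 11: 155--167.

\rf Young, V. R. (2004), Optimal investment strategy to minimize the probability of lifetime ruin, {\it North American Actuarial Journal}, 8 (4): 105--126.
\par}

\end{document}
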